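# Learning Quantum Causal Networks with No Bound on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the distribution of $n$ discrete variables in a causal network of bounded degree can be learned from $n^{1+o(1)}$ samples, even if the network is unknown and pairs of variables are confounded by entangled states of arbitrary dimension. We determine the order of the $o(1)$ term, and show that quantum outputs can be learned from polynomially many copies.

---

Rosset et al. (2018) study networks in which independent hidden sources are sent to $n$ parties, each of which produces an outcome from what it receives. They show that classical sources may always be taken to be finite:

**Theorem 1 (Rosset, Gisin, Wolfe).** *If each party has $q$ possible outcomes, then any distribution generated by classical sources is also generated, on the same network, by sources taking at most $q^n+1$ values.*

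Zhang et al. (2022) extend this to causal diagrams. Once the hidden variables are finite, the sample size needed for learning can be bounded by counting parameters (Brustle et al., 2020). The same holds for quantum circuits of given dimension (Caro and Datta, 2020). Bhattacharyya et al. (2020) avoid modelling the hidden variables, at a cost exponential in the size of the largest confounded component.

Rosset et al. point out that their argument does not bound the dimension of a quantum source. In fact the dimension cannot be made small even approximately. Coladangelo (2020) gives a fixed two-player game in which coming within $\gamma$ of the optimal value requires dimension $2^{\Omega(\gamma^{-1/8})}$. Take $n/4$ independent, nearly optimal plays with uniform questions, and observe the questions and answers. Hellinger affinity is multiplicative, so a model on the same network that is within $1/2$ in total variation must reproduce some play to within $O(n^{-1/2})$. It therefore has a source of dimension $2^{\Omega(n^{1/16})}$.

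Thus counting the parameters of quantum models leaves open whether a polynomial sample suffices. We know of no earlier subexponential bound that is free of both the dimension and the component size. We settle the question for networks whose quantum sources are bipartite.

A *network* consists of a directed acyclic graph on a set $V$ of $n$ vertices, together with a set $E$ of sources. Each source $e$ is sent to a non-empty set ${\rm ch}(e)\subseteq V$ of children. It is either classical or quantum, and in the latter case $|{\rm ch}(e)|=2$. Write ${\rm pa}(v)$ for the parents of $v$ in the graph and $E(v)$ for the sources sent to $v$. The network has *degree* at most $\Delta$ if all the sets ${\rm pa}(v)$, $E(v)$ and ${\rm ch}(e)$ have at most $\Delta$ elements.

In a *model* on the network the sources are independent. A classical source is a random variable on any probability space. A quantum source is any state on a product of two separable Hilbert spaces, one for each child. Vertex $v$ applies an instrument to its quantum shares, obtaining an outcome $x_v\in[q]$ and an output system of a given dimension $d\le q$. The instrument is a family of completely positive maps $\Phi_v^{x_v}$ with trace-preserving sum. It may depend on $x_{{\rm pa}(v)}$ and, measurably, on the classical sources in $E(v)$.

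The *output* of the model is the block diagonal state $\omega=\bigoplus_x\omega_x$ of all the outcomes and output systems. When $d=1$ the instruments are measurements, and $\omega$ is a distribution $P$ on $[q]^V$. This case includes Bell experiments and classical causal models with latent variables.

We fix $q\ge2$ and $\Delta\ge3$, and all constants depend only on these. Throughout, networks have degree at most $\Delta$, $n\ge4$, and $0<\varepsilon\le\varepsilon_0$ for a sufficiently small constant $\varepsilon_0\le1/100$. We put
$$\Lambda=\log(n/\varepsilon),$$
which may thus be assumed large. Let $N(n,\varepsilon)$ be the least number of independent samples from which some estimator, not told the network, attains expected total variation error at most $\varepsilon$ for every model with $d=1$.

**Theorem 2.** *Let $L=\min\{n,\Lambda/\log\Lambda\}$. There are constants $c,C>0$ such that*
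$$c\,\frac{n}{\varepsilon^2}\,e^{cL}\ \le\ N(n,\varepsilon)\ \le\ C\,\frac{n}{\varepsilon^2}\,e^{CL}.$$
*The lower bound holds even if the network is known. In particular, $N(n,\varepsilon)=n^{1+\Theta(1/\log\log n)}$ for fixed $\varepsilon$.*

**Theorem 3.** *For any $d\le q$, the output of an unknown model on an unknown network can be estimated to within $\varepsilon$ in trace norm, with probability at least $2/3$, from a number of copies polynomial in $n/\varepsilon$.*

These results concern sample size, and we make no claim about running time. Sources entangled among three or more vertices are not covered.

Both upper bounds come from approximating $\omega$ by an expression with few parameters that need not describe a physical model. Let $Z=\bigoplus_xZ_x$ be an operator on the output space. The *label* at $v$ of its entry $\langle i|Z_x|j\rangle$ is $a_v=(x_v,x_{{\rm pa}(v)},i_v,j_v)$, which takes at most $Q=q^{\Delta+3}$ values. We say that $Z$ has *bond dimension* $m$ if there are complex arrays $T_v$ with
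$$\langle i|Z_x|j\rangle=\sum_{k\in[m]^E}\ \prod_{v\in V}T_v(a_v;k_{E(v)}).\tag{1}$$
We write $\|\cdot\|_p$ for Schatten norms of operators and $\|\cdot\|_{L^p}$ for norms of random variables.

**Theorem 4.** *For every model there is an operator $Z$ of bond dimension $\exp(O(\Lambda/\log\Lambda))$ on the same network such that $\|Z-\omega\|_1\le\varepsilon$.*

To construct $Z$ we replace each entangled state by a random matrix, and then replace the law of each source by a signed measure with small support. The main difficulty is that, without positivity, a local error could be amplified by the rest of the network. We deal with this by expanding around the original model, where no amplification occurs.

Each quantum source may be taken to be pure, since one child can receive the purifying system and discard it. Truncate and renormalize its Schmidt decomposition. Then replace the laws of the classical sources, one at a time, by the empirical laws of large samples. These steps change $\omega$ by as little as we please, so it suffices to attain error $3\varepsilon/4$ when all spaces are finite.

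Write the state of a quantum source $e$ as $|\psi_e\rangle=\sum_k\sqrt{\lambda_k}\,|k\rangle|k\rangle$, and let $\sigma_e={\rm diag}(\lambda_k)$. Let $u_e$ be a square matrix of independent uniform signs, and put $\Gamma_e=\sigma_e^{1/4}u_e\sigma_e^{1/4}$. Then
$$\mathbb E[\Gamma_e\otimes\Gamma_e]=\sum_{k,l}\sqrt{\lambda_k\lambda_l}\ |k\rangle\langle l|\otimes|k\rangle\langle l|=|\psi_e\rangle\langle\psi_e|.\tag{2}$$
For a classical source let $u_e$ be its value. In both cases let $\mu_e$ be the law of $u_e$. The $u_e$ are taken to be independent, and all $L^p$ norms refer to their laws.

Given a label $a_v$ and the classical sources of $v$, let $M_v=(\Phi_v^{x_v})^*(|j_v\rangle\langle i_v|)$. This has operator norm at most one. Define
$$f_v^{a}(u_{E(v)})={\rm tr}\Big[M_v\bigotimes_{e\in E(v)\text{ quantum}}\Gamma_e\Big].$$
For a family $\nu=(\nu_e)$ of signed measures, let $Z(\nu)$ be the operator with entries
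$$\langle i|Z(\nu)_x|j\rangle=\int\prod_vf_v^a\ \prod_ed\nu_e .$$
By (2), $Z(\mu)=\omega$. If every $\nu_e$ is supported on at most $m$ points, then $Z(\nu)$ has bond dimension $m$, because the weights of $\nu_e$ can be absorbed into the array of one child.

The functions $f_v^a$ can be large, but their moments are bounded independently of the dimension. A related passage from measurements to arrays of bounded Euclidean norm is used by Renou et al. (2019) to extend Finner's inequality to quantum networks.

**Lemma 1.** *There is a constant $K\ge1$ such that $\|\prod_{v\in R}f_v^a\|_{L^2}\le K^{|R|}$ for every $R\subseteq V$ and all labels.*

*Proof.* Let $\sigma$ be the tensor product of the $\sigma_e$ over the quantum sources of $v$. Given the classical sources, $f_v^a$ is a polynomial of degree at most $\Delta$ in independent signs. By Hölder's inequality its coefficients have Euclidean norm
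$$\|\sigma^{1/4}M_v\sigma^{1/4}\|_2\le\|\sigma^{1/4}\|_4^2=1.$$
A real polynomial $f$ of this degree satisfies $\|f\|_{L^p}\le(p-1)^{\Delta/2}\|f\|_{L^2}$ for $p\ge2$ (Bonami, 1970). Applying this to the real and imaginary parts gives $\|f_v^a\|_{L^{2\Delta}}\le K:=2(2\Delta)^{\Delta/2}$.

If each of a family of independent variables enters at most $\Delta$ of the non-negative functions $g_v$, then $\mathbb E\prod g_v\le\prod\|g_v\|_{L^\Delta}$ (Finner, 1992). Take $g_v=|f_v^a|^2$. ∎

For $R\subseteq V$, let $R^\circ$ be the set of sources with all their children in $R$, and $\partial R$ the set of those with children both inside and outside $R$. The next lemma shows that the unchanged part of a model does not amplify a change made inside $R$.

**Lemma 2.** *Suppose that $\nu_e=\mu_e$ for all $e\notin R^\circ$. For each assignment $a$ of labels to $R$ put*
$$H^a(u_{\partial R})=\int\prod_{v\in R}f_v^a\ \prod_{e\in R^\circ}d\nu_e .$$
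*Then $\|Z(\nu)\|_1\le\sum_a\|H^a\|_{L^2}$.*

*Proof.* Write $Z(\nu)=\sum_aZ^a$, where $Z^a$ retains the entries whose labels on $R$ are $a$. Fix an $a$ for which there are such entries. It determines $x_R$, $i_R$ and $j_R$.

Let $\zeta$ denote the values of the classical sources outside $R^\circ$. Taking tensor products over the quantum sources in $\partial R$, put
$$\sigma=\bigotimes\sigma_e,\qquad \widehat H_\zeta=\mathbb E\Big[H^a\bigotimes u_e\ \Big|\ \zeta\Big],\qquad \tau_\zeta=\sigma^{1/4}\widehat H_\zeta\,\sigma^{1/4}.$$
The entries of $\bigotimes u_e$ are orthonormal random variables. The inequalities of Hölder and Bessel therefore give
$$\|\tau_\zeta\|_1\le\|\widehat H_\zeta\|_2\le\mathbb E\big[|H^a|^2\mid\zeta\big]^{1/2}.$$

With $x_R$ and $\zeta$ held fixed, the vertices outside $R$, acting in topological order, implement a channel $\Psi_\zeta$ from their shares to their outcomes and output systems. Let $\psi$ be the joint density operator of the quantum sources with no child in $R$. Since $\tau_\zeta=\mathbb E[H^a\bigotimes\Gamma_e\mid\zeta]$, equation (2) shows that the operator
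$$Y=\mathbb E\,\Psi_\zeta(\tau_\zeta\otimes\psi)$$
has entries $\mathbb E[H^a\prod_{v\notin R}f_v]$, each $f_v$ carrying the label of the entry in question.

A channel does not increase the trace norm of any operator, so $\|Y\|_1\le\mathbb E\|\tau_\zeta\|_1\le\|H^a\|_{L^2}$. We obtain $Z^a$ from $Y$ by setting to zero the blocks that disagree with $a$ on the parents of $R$, and tensoring with $|x_R,i_R\rangle\langle x_R,j_R|$. Hence $\|Z^a\|_1\le\|Y\|_1$. ∎

We measure distance in the undirected graph on $V$ in which two vertices are adjacent if they share a source. A ball of radius $s$ contains at most $\Delta^{2s}$ vertices. For $S\subseteq E$, $R\supseteq{\rm ch}(S)$ and labels $a$ on $R$, define
$$G^a_{S,R}(u_S,u_{\partial R})=\mathbb E\Big[\prod_{v\in R}f_v^a\ \Big|\ u_S,u_{\partial R}\Big].$$
When the boundary is far from $S$, this kernel is very close to one of low rank.

**Lemma 3.** *Let $r,t$ be positive integers, and let $R$ consist of the vertices within distance $t$ of ${\rm ch}(S)$. Then there is a decomposition*
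$$G^a_{S,R}=\sum_{j=1}^r\phi_j(u_S)\,\phi'_j(u_{\partial R})+g,\qquad\|g\|_{L^2}\le K^{|R|}r^{-t/2}.$$

*Proof.* Let $V_i$ be the set of vertices at distance exactly $i$ from ${\rm ch}(S)$. Put $E_0=S$, and for $1\le i\le t+1$ let $E_i$ be the set of sources with children in both $V_{i-1}$ and $V_i$. These sets are disjoint, and $E_{t+1}=\partial R$. Any other source meeting $R$ has all its children in a single $V_i$.

For $0\le i\le t$, let $J_i:L^2(\mu_{E_{i+1}})\to L^2(\mu_{E_i})$ be the integral operator with kernel
$$\mathbb E\Big[\prod_{v\in V_i}f_v^a\ \Big|\ u_{E_i},u_{E_{i+1}}\Big].$$
An empty set of sources corresponds to a one-point space. By independence, $G^a_{S,R}$ is the kernel of $J_0\cdots J_t$. By Lemma 1, $\|J_i\|_2\le K^{|V_i|}$.

Singular values, in decreasing order, satisfy $\prod_{j\le r}s_j(AB)\le\prod_{j\le r}s_j(A)s_j(B)$ (Horn, 1950). The arithmetic–geometric mean inequality gives $\prod_{j\le r}s_j(J_i)\le(\|J_i\|_2/\sqrt r)^r$. Hence
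$$s_r(J_0\cdots J_{t-1})\le r^{-t/2}\prod_{i<t}K^{|V_i|}.$$
So some operator $A$ of rank at most $r$ is within this distance of $J_0\cdots J_{t-1}$ in operator norm. Then $AJ_t$ has rank at most $r$, and $\|J_0\cdots J_t-AJ_t\|_2\le K^{|R|}r^{-t/2}$. ∎

The signed measures are supplied by the random quadrature rule of Ermakov and Zolotukhin (1960). We include the proof of the form that we need.

**Lemma 4.** *Let $\mu$ be a probability measure with full support on a finite set, let $W$ be a $k$-dimensional space of real functions containing the constants, and let $r\ge1$ be an integer. There is a random signed measure $\nu$, supported on at most $rk$ points, such that $\int h\,d\nu=\int h\,d\mu$ for all $h\in W$, and*
$$\mathbb E\Big\|\int h\,d(\nu-\mu)\Big\|^2\le\frac1r\int\|h\|^2d\mu$$
*for every function $h$ with values in a Hilbert space.*

*Proof.* Let $w_1=1,w_2,\dots,w_k$ be an orthonormal basis of $W$. For points $y_1,\dots,y_k$ and a real function $h$, let $F(h)$ be the determinant of the matrix of values of $h,w_2,\dots,w_k$ at these points. The Cauchy–Binet formula gives
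$$\frac1{k!}\int F(h)F(1)\,d\mu^k=\int h\,d\mu,\qquad\frac1{k!}\int F(h)^2d\mu^k=\|h\|_{L^2}^2-\sum_{j\ge2}\langle h,w_j\rangle^2.$$
Draw the points with density $F(1)^2/k!$ relative to $\mu^k$. The functional $h\mapsto F(h)/F(1)$ is a signed measure on these points, and it agrees with $\mu$ on each $w_j$. By the two identities, it has mean $\int h\,d\mu$ and second moment at most $\|h\|_{L^2}^2$.

Let $\nu$ be the average of $r$ independent copies. This proves the bound for real $h$, and the general case follows by summing over real coordinates. ∎

We shall make these rules exact on the functions given by Lemma 3. Exactness on leading singular functions is a familiar device in kernel quadrature (Hayakawa et al., 2022). The remaining errors are summed over clusters, as in the approximation of thermal states by Hastings (2006) and Molnár et al. (2015).

*Proof of Theorem 4.* Let $r,t$ be positive integers, to be chosen at the end. Call two sources *close* if their sets of children are at distance at most $2t+1$. Each source is close to at most $D=\Delta^{4t+4}$ others. A *cluster* is a non-empty set of sources that is connected under this relation. By traversing a spanning tree, we see that a given source lies in at most $D^{2(k-1)}$ clusters of size $k$.

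Call a cluster $S$ *small* if $|S|\le t$. In that case let $R_S$ be the set of vertices within distance $t$ of ${\rm ch}(S)$, so that $|R_S|\le b:=t\Delta^{2t+1}$. For each assignment $a$ of labels to $R_S$, fix functions $\phi^a_{S,j}$ and a remainder $g_S^a$ as in Lemma 3. For any other cluster let $R_S={\rm ch}(S)$ and $g^a_S=G^a_{S,R_S}$. By Lemmas 1 and 3, the weight
$$w(S)=r^{-|S|/2}\sum_a\|g_S^a\|_{L^2}$$
satisfies
$$w(S)\le\begin{cases}(QK)^b\,r^{-(t+|S|)/2}&\text{if }|S|\le t,\\[2pt](QK)^{\Delta|S|}\,r^{-|S|/2}&\text{if }|S|>t.\end{cases}\tag{3}$$

Order the sources arbitrarily and choose the $\nu_e$ in this order. Write $\delta_e=\nu_e-\mu_e$ and $\delta_U=\bigotimes_{e\in U}\delta_e$. Given the earlier choices, let $W_e$ be spanned by the constants and by the real and imaginary parts of the functions
$$u_e\longmapsto\int\phi^a_{S,j}\,d\delta_{S\setminus\{e\}},$$
for all small clusters $S$ with last element $e$, all $a$ and all $j\le r$. There are at most $D^{2t}$ such clusters. Draw $\nu_e$ by applying Lemma 4 to $\mu_e$ and $W_e$. Then $Z(\nu)$ has bond dimension
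$$m=3r^2Q^bD^{2t}.\tag{4}$$

The construction has two properties. First, by exactness at the last element of $S$,
$$\int G^a_{S,R_S}\,d\delta_S=\int g_S^a\,d\delta_S\tag{5}$$
for every small cluster. For the other clusters (5) holds by definition. Second, for every $U\subseteq E$ and every non-random function $h(u_U)$ with values in a Hilbert space $\mathcal H$,
$$\mathbb E\Big\|\int h\,d\delta_U\Big\|^2\le r^{-|U|}\int\|h\|^2d\mu_U.\tag{6}$$
To see this, let $e$ be the last element of $U$. The function $h'=\int h\,d\delta_{U\setminus\{e\}}$ of $u_e$ is determined before $\nu_e$ is drawn. By Lemma 4, the left side of (6) is at most $r^{-1}\mathbb E\int\|h'\|^2d\mu_e$. Now use induction on $|U|$, with $L^2(\mu_e;\mathcal H)$ in place of $\mathcal H$.

Since $Z(\nu)$ is linear in each measure,
$$Z(\nu)-\omega=\sum_{\emptyset\ne U\subseteq E}Z_U,$$
where $Z_U$ is formed from $\delta_e$ for $e\in U$ and $\mu_e$ for $e\notin U$. Fix $U$, and let $S_1,\dots,S_k$ be the maximal clusters contained in it. Their sets of children are at distance at least $2t+2$ from one another. Hence the sets $R_{S_i}$ are disjoint, and no source meets two of them. Apply Lemma 2 to $Z_U$ with $R=\bigcup_iR_{S_i}$. By (5),
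$$H^a=\prod_i\int G^a_{S_i,R_{S_i}}\,d\delta_{S_i}=\int\prod_ig^a_{S_i}\,d\delta_U .$$
The functions $g^a_{S_i}$ are non-random and depend on disjoint sets of variables. Thus (6), with $\mathcal H=L^2(\mu_{\partial R})$, gives
$$\mathbb E\|H^a\|_{L^2}\le r^{-|U|/2}\prod_i\|g^a_{S_i}\|_{L^2}.$$
Summing over $a$ yields $\mathbb E\|Z_U\|_1\le\prod_iw(S_i)$. Distinct sets $U$ give distinct families of clusters, so
$$\mathbb E\|Z(\nu)-\omega\|_1\le\prod_S(1+w(S))-1\le\exp\Big(\sum_Sw(S)\Big)-1,\tag{7}$$
where $S$ ranges over all clusters.

Now take
$$t=\Big\lfloor\frac{\log\Lambda}{8\log\Delta}\Big\rfloor,\qquad r=\lceil e^{8\Lambda/t}\rceil .$$
Then $b=O(\Lambda^{1/4}\log\Lambda)$ and $D=O(\Lambda^{1/2})$, so (4) gives $\log m=O(\Lambda/\log\Lambda)$. As $\Lambda$ is large, we also have $(QK)^b\le e^{2\Lambda}$ and
$$\gamma:=D^2(QK)^\Delta r^{-1/2}\le r^{-1/4}\le\tfrac12 .$$
There are at most $\Delta n$ sources, so by (3),
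$$\sum_Sw(S)\le\Delta n\Big((QK)^br^{-t/2}\sum_{k\ge1}\gamma^k+\sum_{k>t}\gamma^k\Big)\le2\Delta n\,e^{-2\Lambda}\le\frac\varepsilon2 .$$
By (7), some realization of $\nu$ has $\|Z(\nu)-\omega\|_1\le e^{\varepsilon/2}-1\le3\varepsilon/4$. ∎

We can now count parameters, as Khavari and Rabusseau (2021) do for tensor networks of given bond dimension. We use the theorem of Warren (1968) in the form given by Goldberg and Jerrum (1995): if $s\ge k$, then $s$ real polynomials of degree at most $n$ in $k$ variables have at most $(8ens/k)^k$ sign patterns.

Let $\eta=\varepsilon/20$, and let $m$ be the bond dimension that Theorem 4 provides for error $\eta$. The real and imaginary parts of the entries in (1) are polynomials of degree at most $n$ in
$$p=2nQm^\Delta=n\exp(O(\Lambda/\log\Lambda))$$
real parameters. Up to renaming the sources, there are $e^{O(n\log n)}$ networks on $V$.

*Proof of the upper bound in Theorem 2.* We use the minimum distance method of Yatracos (1985). Let $\mathcal Z$ be the set of real parts of the functions (1), over all networks, regarded as signed measures on $[q]^V$. Let $\mathcal Y$ be the class of sets $\{x:Z(x)>Z'(x)\}$ with $Z,Z'\in\mathcal Z$, and write $\|F\|_{\mathcal Y}=\max_{A\in\mathcal Y}|F(A)|$. Then $\|Z-Z'\|_1\le2\|Z-Z'\|_{\mathcal Y}$ for all $Z,Z'\in\mathcal Z$.

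If $\mathcal Y$ shatters $s\ge2p$ points, Warren's theorem gives
$$2^s\le e^{O(n\log n)}(4ens/p)^{2p}.$$
So $\mathcal Y$ has VC dimension $O(p\log n)$. On a class of VC dimension $k$, the expected maximal deviation of the empirical distribution $P_N$ is $O(\sqrt{k/N})$ (Devroye and Lugosi, 2001). Hence $\mathbb E\|P_N-P\|_{\mathcal Y}\le\eta$ for some $N=O(\varepsilon^{-2}p\log n)$.

Choose $\widehat Z\in\mathcal Z$ to minimize $\|\widehat Z-P_N\|_{\mathcal Y}$ up to $\eta$. By Theorem 4 some $Z\in\mathcal Z$ has $\|Z-P\|_1\le\eta$. Therefore
$$\|\widehat Z-P\|_1\le\eta+2\big(2\|Z-P_N\|_{\mathcal Y}+\eta\big)\le7\eta+4\|P_N-P\|_{\mathcal Y}.$$
Let $\widehat P$ be a probability vector nearest to $\widehat Z$ in $\ell^1$. Then ${\rm TV}(\widehat P,P)\le\|\widehat Z-P\|_1$, which has expectation at most $11\eta<\varepsilon$.

Since $\log n\le\Lambda$, this proves the bound with $\Lambda/\log\Lambda$ in the exponent. The bound with $n$ in the exponent holds because $P_N$ itself has expected error at most $\sqrt{q^n/N}$. ∎

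*Proof of Theorem 3.* For every output $\omega$ fix an approximant $Z$ of bond dimension $m$ with $\|Z-\omega\|_1\le\eta$. Its blocks contain at most $q^{3n}$ entries, each of modulus at most two. Compare their real and imaginary parts with all multiples of $\eta q^{-3n}/2$ in $[-3,3]$. By Warren's theorem, the number of resulting patterns, over all networks, is at most $\exp(O(p(n+\Lambda)))$.

Two approximants with the same pattern differ by at most $\eta$ in trace norm. Keep one output for each pattern that occurs. This gives a list of at most $\exp(O(p(n+\Lambda)))$ states that comes within $3\eta$ of every output.

Bădescu and O'Donnell (2021) show that if one of $M$ known states is within $\alpha$ of an unknown state in trace norm, then one within $5\alpha$ can be selected with probability at least $2/3$. The number of copies is polynomial in $\log M$, $1/\alpha$ and the logarithm of the dimension. Here the dimension is at most $q^{2n}$, and we take $\alpha=3\eta$. ∎

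It remains to show that the factor $e^{cL}$ cannot be avoided. Classical sources and outcomes in $\{\pm1\}$ suffice for this.

```
            o
          /   \
         o     o
        / \   / \
       z1 z2 z3 z4
```

**Figure 1:** The network $\mathcal T_4$. Each edge is a source shared by its endpoints.

Let $\mathcal T_\ell$ be the complete binary tree with $\ell=2^h\ge2$ leaves, with one source for each edge and no directed edges. The source on the edge above a vertex $v$ carries a uniform string $A_v$ of signs, indexed by the leaves at or below $v$. If $v$ is internal, this source also carries an independent uniform sign, its *mask*. Given a function $\theta:\{\pm1\}^\ell\to[-1,1]$, define the outcomes as follows.

- A leaf $v$ outputs $A_v$.
- An internal vertex $v$ other than the root checks whether $A_v$ is the concatenation of the two strings immediately below it. If so, it outputs the product of its masks. Otherwise it outputs a fresh uniform sign.
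- The root outputs the product of its masks and a fresh sign, whose mean is $\theta$ evaluated at the concatenation of its two strings.

Write $z$ for the vector of outcomes at the leaves and $\chi$ for the product of the outcomes at the internal vertices. Given $z$, all the checks succeed with probability $\kappa=2^{-\ell(h-1)}\ge\ell^{-\ell}$.

The internal vertices form a tree, so their mask products are uniform subject only to having product one. If some check fails, the internal outcomes are therefore independent and uniform. If all succeed, they are uniform given $\chi$, and $\chi$ has mean $\theta(z)$. Thus the output has density
$$1+\kappa\,\theta(z)\,\chi\tag{8}$$
relative to the uniform distribution.

**Lemma 5.** *Let $B\ge1$ and $\rho=30\varepsilon/\sqrt B$. Consider $B$ independent blocks with densities $1+\rho\,\theta_j(z)\chi$, where the functions $\theta_j:\{\pm1\}^\ell\to\{\pm1\}$ are unknown. Estimating their joint law $P_\theta$ with expected total variation error at most $\varepsilon$ for all $\theta$ requires more than $B2^\ell/(5400\varepsilon^2)$ samples.*

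*Proof.* We follow the method of Assouad (1983). Suppose that $\theta$ and $\theta'$ differ in a fraction $\beta$ of their $B2^\ell$ values. Condition on the leaves, and let $J$ be the number of blocks with $\theta_j(z_j)\ne\theta'_j(z_j)$. In these blocks the signs $\theta_j(z_j)\chi_j$ are independent, with mean $\rho$ under $\theta$ and $-\rho$ under $\theta'$.

If $J\ge1$, put $s=J^{-1/2}$, and let $X$ be $s$ times the sum of these signs. Under $\theta$,
$$\mathbb E\sin X={\rm Im}\,(\cos s+i\rho\sin s)^J.$$
The modulus of this power is at least $(1-1/(2J))^J\ge1/2$. Its argument $J\arctan(\rho\tan s)$ lies between $\rho\sqrt J$ and $\rho\sqrt J\tan1<\pi/2$. Hence $\mathbb E\sin X\ge\rho\sqrt J/\pi$, and under $\theta'$ the expectation changes sign. The conditional total variation distance is therefore at least $\rho\sqrt J/\pi\ge\rho J/(\pi\sqrt B)$. Since $\mathbb EJ=\beta B$,
$${\rm TV}(P_\theta,P_{\theta'})\ge30\varepsilon\beta/\pi.\tag{9}$$

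Changing one value of $\theta$ gives Kullback–Leibler divergence $2^{-\ell}\rho\log\frac{1+\rho}{1-\rho}\le3\rho^22^{-\ell}$. Suppose that $N\le2^\ell/(6\rho^2)=B2^\ell/(5400\varepsilon^2)$. By Pinsker's inequality the two laws of the sample are then within $1/2$ in total variation. So, for uniformly random $\theta$, any estimator of $\theta$ errs in each value with probability at least $1/4$.

Given an estimate $\widehat P$, choose $\widehat\theta$ so that $P_{\widehat\theta}$ is nearest to it. By (9),
$$\mathbb E\,{\rm TV}(\widehat P,P_\theta)\ge\tfrac12\,\mathbb E\,{\rm TV}(P_{\widehat\theta},P_\theta)\ge\frac{30\varepsilon}{8\pi}>\varepsilon.\qquad∎$$

Lemma 5 also shows that the upper bound in Theorem 2 does not follow from the independences that a network implies. Under any density $1+\rho\,\theta(z)\chi$, a set of outcomes that omits an internal vertex is uniformly distributed. A set containing all the internal vertices is connected. Hence any two disjoint sets with no edge between them are independent, and the distribution lies in the Markov model of the bi-directed tree (Richardson, 2003). Taking $B=1$, we see that this larger model needs $\Omega(2^{n/2}/\varepsilon^2)$ samples, where $n=2\ell-1$.

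*Proof of the lower bound in Theorem 2.* Given $n$ and $\varepsilon$, let $\ell$ be the largest power of two with $2\ell\le n$ and $\ell\log\ell\le\Lambda/4$. Then $\ell\ge2$ and $\ell=\Omega(L)$. Take $B=\lfloor n/(2\ell)\rfloor\ge n/(4\ell)$ disjoint copies of $\mathcal T_\ell$, and give the remaining vertices constant outcomes. This network has degree at most three. As $\Lambda$ is large,
$$\rho=\frac{30\varepsilon}{\sqrt B}\le60\sqrt\ell\,e^{-\Lambda/2}\le e^{-\Lambda/4}\le\ell^{-\ell}\le\kappa .$$
Using the function $(\rho/\kappa)\theta_j$ in the $j$th copy, we see from (8) that the network generates every distribution in Lemma 5. Hence
$$N(n,\varepsilon)\ge\frac{n\,2^\ell}{21600\,\ell\,\varepsilon^2}\ge c\,\frac n{\varepsilon^2}\,e^{cL}.\qquad∎$$
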